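# Clustering of Data with Entries Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether an entry is recorded often depends on the data themselves. This work asks how many entries per point are needed to cluster such data efficiently. We consider $n$ points in $\mathbb R^P$ that form $K$ separated, incoherent clusters of comparable size. Different points are sampled independently. Each sampling law is within a fixed factor $\Lambda$ of entrywise independent sampling at unknown, comparable rates.

Let $n=P^{\nu}$ for a non-integer $\nu>1$, let $\ell=\lfloor\nu\rfloor$, and let $(\log P)^{2\ell}\ll K\le P^{o(1)}$. The combinatorial $\ell_0$ fusion problem then recovers the clusters from $O(\log P)$ entries per point. We give a polynomial-time algorithm that recovers them exactly from $O(K^{1/(2\ell)})$ entries. For every $\Lambda>1$, we prove a worst-case lower bound of the same order for estimators that are polynomials of degree $P^{c}$ in the observed values. Under uniform sampling this barrier is absent, so it is created by an arbitrarily small bias.

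## 1. Introduction

Clustering is routinely applied to ratings, surveys and gene expression measurements in which most entries are absent. These entries are seldom lost at random. People rate the films they chose to watch, and different groups of respondents skip different questions. A useful guarantee should therefore allow the sampling to depend on the data, at least mildly.

Poddar and Jacob [1] asked what fraction of the entries is needed to recover the clusters. Building on sum-of-norms clustering [2], they analyzed an $\ell_0$ fusion problem under uniform sampling. That problem is combinatorial, and their recovery guarantee does not cover the non-convex surrogate that they solve in practice. Even [3] obtained statistical and low-degree thresholds for Gaussian mixtures, also under uniform sampling. The computational gap found there occurs in high dimension, $P\gtrsim n/K^2$. Verchand et al. [4] showed that non-random missingness can create computational gaps in problems such as Gaussian mean estimation.

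For fully observed mixtures, spectral projection reduces the separation that is needed [5]. Higher moments reduce it further, at the cost of more samples [6, 7]. Implicit moment methods avoid this cost, but they need unbiased moment estimates [8, 9]. None of these results determines the sampling rate for efficient clustering under biased sampling.

In this paper, we find that rate up to a constant factor, in the regime stated in the abstract. The upper bound is an algorithm, and the lower bound holds for low-degree polynomial estimators. The exponent comes from comparing two quantities. With about $P^\ell$ points, one can extract the large singular directions of the moment tensor of order $2\ell$. The clusters contribute about $K^{-1/2}$ to its Frobenius norm. A bounded bias in the choice of $d$ entries can cancel about $d^{-\ell}$. The two balance at $d=K^{1/(2\ell)}$.

The algorithm uses spectral projection as in [5], tensor unfolding as in [10], and a Kaczmarz-type iteration. Its main new ingredient is a proof that the *biased* tensor determines a small subspace that preserves almost all pairwise comparisons, whatever the geometry of the clusters. The lower bound shares with [4] the idea of matching moments by a bounded change of density. It also borrows the use of limited independence and expansion from random constraint satisfaction [11, 12], and the repair of approximate independence from [13].

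## 2. Clustering under biased sampling

### 2.1 Background

The points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^P$ are deterministic. They form $K\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_K$, each with between $M$ and $2M$ points. We observe the entries of $\mathbf x_i$ on a random set $\Omega_i$, called its mask. The $\ell_0$ fusion problem of [1] is

$$
\min_{\{\mathbf u_i\}}\ \sum_{i,i'}\mathbf 1[\mathbf u_i\ne\mathbf u_{i'}]\quad\text{s.t.}\quad |x_{ij}-u_{ij}|\le\epsilon/2\ \text{ for all } i \text{ and } j\in\Omega_i. \tag{1}
$$

### 2.2 Central Assumptions

The first three assumptions are those of [1].

**A.1: Cluster separation.** Points from different clusters satisfy $\|\mathbf x_i-\mathbf x_{i'}\|_2\ge\delta>0$.

**A.2: Cluster size.** Points from the same cluster satisfy $\|\mathbf x_i-\mathbf x_{i'}\|_\infty\le\epsilon$.

**A.3: Feature concentration.** Points from different clusters satisfy $P\|\mathbf x_i-\mathbf x_{i'}\|_\infty^2\le\mu_0\|\mathbf x_i-\mathbf x_{i'}\|_2^2$.

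**A.4: Bounded sampling bias.** The masks are independent. There are probabilities $p_{ij}\in[p_0,\Lambda p_0]$ such that, for every $i$ and every set $\Omega$,

$$
\Lambda^{-1}q_i(\Omega)\le\Pr[\Omega_i=\Omega]\le\Lambda\, q_i(\Omega),\qquad q_i(\Omega)=\prod_{j\in\Omega}p_{ij}\prod_{j\notin\Omega}(1-p_{ij}).
$$

The rates and the mask laws are unknown, and may depend on the values and labels. Bounds of this type are used in sensitivity analysis [14]. The case $\Lambda=1$ is uniform sampling. As in [1], we assume throughout that $\kappa=\epsilon\sqrt P/\delta<1$.

### 2.3 Theoretical Guarantees

The guarantees use the following quantities. All proofs are in the appendices.

- Nominal number of observed entries per point: $d=p_0P$.
- Separation level and fraction: $\tau=\frac{(1+\kappa)\delta}{2\sqrt P}>\epsilon$ and $\rho=\frac{1-\kappa}{2\mu_0}$.
- A fixed integer $\ell\ge1$.
- Positive constants $C,c$, which depend only on $\ell,\kappa,\mu_0,\Lambda$ and may change from line to line.

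**Lemma 2.1.** *Under A.1 and A.3, two points from different clusters differ by more than $\tau$ in at least $\rho P$ features.*

This gives a statistical benchmark: bounded bias does little harm to problem (1).

**Theorem 2.2.** *Assume A.1–A.4. If $d\ge C\log n$ and $M\ge CP$, then every solution of (1) gives the true clustering, with probability at least $1-C/n$.*

Our first main result is the guarantee for the algorithm of Section 3. The algorithm is given $K,M,\epsilon,\delta,\mu_0,p_0$ and $\Lambda$. Time is counted in real arithmetic, including singular value decompositions.

**Theorem 2.3.** *Assume A.1–A.4, with $P\ge C$, $K\le P^{1/16}$ and $\log n\le P^{1/4}$. Suppose that*

$$
d\ge C\big(K^{1/(2\ell)}+\log n\big),\qquad M\ge CK^3P^{\ell}\log^{\ell+1}n .
$$

*Then the algorithm runs in time $n^{O(\ell)}$ and returns the true clustering with probability at least $0.99$. If $\Lambda=1$, a variant has the same guarantee with the condition on $M$ replaced by $M\ge C(K^3P\log^2n+K^{16\ell+3})$.*

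For the lower bound, fix $\Lambda>1$ and put $\eta=\min(\Lambda-1,1)/20$. The next lemma shows that a slight reweighting of the clusters can erase all low moments.

**Lemma 2.4.** *Let $K\le P$ be even, with $P\ge C$, $d\ge1$ and $K\ge C_\ell\,\eta^{-2}d^{2\ell}$, where $C_\ell$ depends only on $\ell$. There are vectors $\mathbf v_1,\dots,\mathbf v_K\in\{\pm1\}^P$ at pairwise Hamming distance at least $P/4$, and weights*

$$
w_k(\Omega)\in\Big[\tfrac{1-\eta}{1+\eta},\tfrac{1+\eta}{1-\eta}\Big],\qquad\sum_kw_k(\Omega)=K,
$$

*with the following property. Call $\Omega$ balanced if $|\Omega|\le2d$ and*

$$
\sum_kw_k(\Omega)\prod_{j\in B}v_{kj}=0\quad\text{for all }B\subseteq\Omega\text{ with }1\le|B|\le2\ell+1. \tag{2}
$$

*A mask sampled uniformly at rate $p_0$ is balanced with probability at least $1-6e^{-d/3}$.*

We use these objects to define a random dataset.

1. Draw $\boldsymbol\omega$ uniformly from $\{\pm1\}^P$, and define centres by $c_{kj}=\omega_jv_{kj}$.
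2. Independently for each point, draw $\Omega_i$ uniformly at rate $p_0$.
3. Give the point label $k$ with probability $w_k(\Omega_i)/K$, and set $\mathbf x_i=\mathbf c_k$.

This dataset satisfies A.1–A.3 with $\epsilon=0$, $\delta=\sqrt P$ and $\mu_0=4$. Given the points, the masks are independent, and their laws are within a factor $(\frac{1+\eta}{1-\eta})^2\le\Lambda$ of uniform sampling. Hence A.4 holds. With $M=3n/(4K)$, the cluster sizes lie in $[M,2M]$ except with probability $2Ke^{-cn/K}$.

Let $\Gamma$ be the indicator that points 1 and 2 have the same label. Following [15, 3], we ask how well polynomials can estimate it. This gives our second main result.

**Theorem 2.5.** *Assume the conditions of Lemma 2.4. Let $t\ge1$ and $\beta=36td^2/P$, and suppose that $\beta\le1/4$ and $n\beta^{\ell+1}\le1/2$. Let $\hat\Gamma$ be any polynomial of degree at most $t$ in the observed values, with coefficients that are arbitrary functions of the masks. For the dataset above,*

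$$
\mathbb E(\hat\Gamma-\Gamma)^2\ \ge\ \Big(1-\frac2K-12ne^{-d/3}-4\beta-8n\beta^{\ell+1}\Big)\,\mathbb E\,\Gamma^2 .
$$

Here $\mathbb E\,\Gamma^2$ is the error of the estimator that always answers zero.

## 3. A polynomial-time algorithm

### 3.1 Views of a Point

We first express agreement within $\epsilon$ through a bilinear form. For $a\in\mathbb R$, define

$$
f(a)=\frac1{2\Lambda\sqrt{2\tau}}\Big(\sqrt{\tau-\epsilon},\ \mathbf 1_{[a,a+\epsilon]},\ \mathbf 1_{[a,a+\tau]}\Big)\in\mathbb R\oplus L^2(\mathbb R)\oplus L^2(\mathbb R).
$$

Let $R$ be the reflection that changes the sign of the third component. We work in the span $H$ of the vectors $\mathbf e_j\otimes f(x_{ij})$ and their reflections, so $\dim H\le2nP$. The algorithm needs only the vectors of observed entries, and their inner products are explicit. Tensor norms are Frobenius norms unless marked otherwise.

Let $A$ be a large constant, fixed in the proof, and set

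$$
m=\lceil(AK)^{1/(4\ell)}\rceil,\quad\lambda=m^{-4\ell},\quad s=8\ell,\quad L=\lceil24\log n\rceil,\quad\theta=10^{-5}/K .
$$

The observed entries of each point are divided into *views*:

- $2\ell$ views of size $m^2$;
- $sm$ views of size $m$;
- $2L+1$ views of size $A$, called small views.

The sizes sum to $d_0=O(K^{1/(2\ell)}+\log n)$, so $d_0\le d$. Independently, each observed entry is sent to at most one view, and it joins a given view of size $b$ with probability $b/d$. That view is represented by

$$
\xi=\frac{\sqrt P}{b}\sum_{j\text{ in the view}}\mathbf e_j\otimes f(x_{ij}).
$$

Let $\mathbb P_i$ be the joint law of the views of point $i$. All lemmas in this section assume the conditions of Theorem 2.3.

**Lemma 3.1.** *Let $\gamma=\rho(1-\kappa)/(16\Lambda^2)$. There are deterministic vectors $\phi_i$ with $\|\phi_i\|\le1$, and reference laws $\mathbb Q_i$, such that:*

*(a) $\langle\phi_i,R\phi_{i'}\rangle$ is zero within a cluster and is at least $\gamma$ between clusters.*

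*(b) Under $\mathbb Q_i$, the views are independent with mean $\phi_i$. The covariance of a view of size $b$ is at most $I/b$ and has trace at most $P$.*

*(c) Every event $E$ satisfies $\mathbb P_i(E)\le2\Lambda\,\mathbb Q_i(E)$ and $\mathbb Q_i(E)\le\Lambda\,\mathbb P_i(E)+1/K$.*

*(d) For distinct views $\xi_1,\dots,\xi_r$ of size $b$,*

$$
\mathbb E_{\mathbb P_i}[\xi_1\otimes\dots\otimes\xi_r]=\sum_{B\subseteq[r]}\phi_i^{\otimes B^c}\otimes\Delta_{i,B},\qquad\Delta_{i,\emptyset}=1,\quad\|\Delta_{i,B}\|\le2\Lambda\, b^{-|B|/2}, \tag{3}
$$

*where $\Delta_{i,B}$ occupies the tensor slots in $B$.*

### 3.2 Extraction of a Cluster

The algorithm performs up to $2000K$ trials, stopping when every point has been removed. The *pool* $U$ consists of the points that have been neither used nor removed. To *draw a group* $G$, include each point of $U$ independently with probability $\theta$ and mark the chosen points as used. A *group average* is $(\theta|U|)^{-1}\sum_{i\in G}$, with $U$ taken before the draw. Each trial has five steps.

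1. **Subspace.** Draw a group. Let $\hat T$ be the group average of the tensor product of the $2\ell$ views of size $m^2$. Regard it as an $H^{\otimes\ell}\times H^{\otimes\ell}$ matrix, and keep the singular values above $2\lambda$ to obtain $\tilde T$. Regard $\tilde T$ as an $H\times H^{\otimes(2\ell-1)}$ matrix, and let $V_0$ be the span of its left singular vectors with singular value above $\lambda$. Let $\Pi$ be the projection onto $V=V_0+RV_0$.

2. **Higher moments.** Draw a group. Let $\hat W$ be the group average of $\Pi\xi_1\otimes\dots\otimes\Pi\xi_s$, using views of size $m$.

3. **Seed.** Choose a uniformly random point $o$ of the pool and mark it as used. Start from $g=0$ and repeat the following update $m$ times, each time with $s$ new views of $o$ of size $m$:
$$
y_h=\Pi R\xi_h-g,\qquad D=\hat W(y_1,\dots,y_{s-1},\cdot),\qquad v=D/\|D\|,\qquad g\leftarrow g+\langle y_s,v\rangle v .
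$$
Take $v=0$ if $D=0$, and project $g$ onto the unit ball after each update. Let $\bar g$ be the mean of the $m$ values held by $g$ just before the updates.

4. **Averaging.** Draw a group. Select a member if the median of $\langle\bar g,\xi\rangle$ over its first $L$ small views is at most $\gamma/2$. Let $\hat\phi$ be the mean of the next small view over the selected points. *Accept* if at least $\theta M/8$ points were selected, $\|\hat\phi\|\le2$, and $\langle\hat\phi,R\hat\phi\rangle\le\gamma^2/10$.

5. **Removal.** After an acceptance, test every remaining point, whether used or not. A point passes if the median of $\langle R\hat\phi,\xi\rangle$ over its last $L$ small views is at most $\gamma/2$. Output the passing points as a cluster and remove them.

The next three lemmas assume that each step begins with a pool whose views are unread and which holds at least $M/2$ points of every remaining cluster. Appendix B justifies this assumption. Write $a_i=(I-\Pi)\phi_i$.

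**Lemma 3.2.** *Except with probability $0.01$, Step 1 gives $\dim V\le C\lambda^{-2}$ and*

$$
\operatorname{avg}_{i,i'\in U}\langle Ra_i,a_{i'}\rangle^{2\ell}\le C\lambda .
$$

Thus a subspace of dimension $O(K^2)$ preserves almost all comparisons. Moments of order $8\ell$ inside it need no further powers of $P$.

**Lemma 3.3.** *Except with probability $0.04$, Steps 1–3 give $|\langle\bar g-R\phi_o,\phi_i\rangle|\le\gamma/4$ for all but $CM/A$ points $i$ of the pool. The constant $C$ does not depend on $A$.*

**Lemma 3.4.** *If $A$ is large enough, the following statements hold except with probability $CA^2K^2P/M$.*

*(a) If Step 4 accepts, then $\langle R\hat\phi,\phi_i\rangle$ is at most $\gamma/4$ on one remaining cluster and at least $3\gamma/4$ on all other clusters.*

*(b) If the conclusion of Lemma 3.3 holds, then Step 4 accepts.*

The bias may hide some clusters during a given trial. They are found in later trials, after other clusters have been removed.

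## 4. Results

### 4.1 Study of Theoretical Guarantees

We now compare the three theorems when the number of points is a fixed power of the dimension.

**Corollary 4.1.** *Fix a non-integer $\nu>1$, together with $\kappa<1$, $\mu_0\ge4$ and $\Lambda\ge1$. Let $\ell=\lfloor\nu\rfloor$. Let $P\to\infty$, with $n=P^{\nu+o(1)}$, $K=P^{o(1)}$ and $K/(\log P)^{2\ell}\to\infty$. Under A.1–A.4:*

*(a) Problem (1) recovers the clusters with probability $1-o(1)$ if $d\ge C\log n$.*

*(b) A polynomial-time algorithm recovers them with probability at least $0.99$ if $d\ge CK^{1/(2\ell)}$.*

*(c) Suppose that $\Lambda>1$, $K$ is even, and $6\log n\le d\le cK^{1/(2\ell)}$. Fix $0<a<1-\nu/(\ell+1)$. On the dataset of Section 2.3, every estimator of degree at most $P^a$ has error at least $(1-o(1))\,\mathbb E\,\Gamma^2$.*

*(d) If $\Lambda=1$, then for every fixed $a>0$, the conclusion of (b) holds for $d\ge C_a(K^a+\log n)$.*

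*Proof.* We have $M\ge n/(2K)=P^{\nu-o(1)}$, so (a) and (b) follow from Theorems 2.2 and 2.3. In (c), $\beta=P^{a-1+o(1)}$, so every error term in Theorem 2.5 tends to zero. For (d), apply the last part of Theorem 2.3 with an integer larger than $1/(2a)$ in place of $\ell$. ∎

Parts (b) and (c) can be compared on the same scale. Shuffle the points, run the algorithm, and answer zero if any output group has more than $2M$ points. On the dataset in (c), a failed run with cluster sizes in $[M,2M]$ makes at most $4nM$ errors on ordered pairs. The resulting estimator therefore has error at most $(0.03+o(1))\,\mathbb E\,\Gamma^2$.

For example, the threshold has order $K^{1/2}$ when $n=P^{1.5}$, and order $K^{1/4}$ when $n=P^{2.5}$. Problem (1) needs only $O(\log P)$ entries in both cases.

## 5. Conclusion

We studied clustering when the sampling has a bounded, data-dependent bias. In the regime of Corollary 4.1, order $K^{1/(2\ell)}$ entries per point suffice for exact recovery in polynomial time. The same order is necessary for low-degree estimators, although $\ell_0$ fusion needs only logarithmically many entries. The lower bound is unconditional for this class of estimators, but it is not a hardness proof for all algorithms. The constants have not been optimized.

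## Appendix A. Proofs of Lemma 2.1 and Theorem 2.2

**Proof of Lemma 2.1.** Let $\mathbf y$ be the difference of the two points, and let $N$ count the features with $|y_j|>\tau$. By A.1 and A.3,

$$
\|\mathbf y\|_2^2\le P\tau^2+N\|\mathbf y\|_\infty^2\le\Big(\frac{(1+\kappa)^2}4+\frac{N\mu_0}P\Big)\|\mathbf y\|_2^2 .
$$

Hence $N\ge\rho P$. ∎

**Proof of Theorem 2.2.** Call a set $I$ *fusable* if one vector $\mathbf u$ satisfies the constraints of (1) for all $i\in I$. Each cluster is fusable, using its coordinatewise midrange. Problem (1) maximizes $\sum|I|^2$ over partitions into fusable sets.

We will show that every fusable set satisfies

$$
\sum_k\frac{|I\cap\mathcal C_k|}{|\mathcal C_k|}\le1,\quad\text{with equality only if $I$ is a cluster.} \tag{4}
$$

Cauchy–Schwarz then gives $|I|^2\le\sum_k|I\cap\mathcal C_k||\mathcal C_k|$ for nonempty $I$, strictly unless $I$ is a cluster. Summing over a partition proves the theorem.

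For large $C$, a point misses a given set of at least $\rho P/4$ features with probability at most $\Lambda e^{-\rho d/4}\le n^{-3}$.

*One cluster dominates.* Let $E_i(\mathbf u)=\{j:|x_{ij}-u_j|>\epsilon/2\}$. As $\mathbf u$ varies, the family $(E_i(\mathbf u))_i$ takes at most $(4n+1)^P$ values. By Lemma 2.1, all points with $|E_i(\mathbf u)|<\rho P/2$ lie in one cluster. The probability that some $\mathbf u$ is compatible with $P$ of the other points is at most $(4n+1)^Pn^{-2P}$. Outside this event, each fusable $I$ has a $k$ with $|I\setminus\mathcal C_k|<P$.

*Few outsiders join.* Let $a_{kj}$ and $b_{kj}$ be the $\lceil\rho|\mathcal C_k|/4\rceil$-th smallest and largest values of feature $j$ in $\mathcal C_k$. For $i\notin\mathcal C_k$, put

$$
W_{ik}=\{j:x_{ij}\notin[b_{kj}-\epsilon,\ a_{kj}+\epsilon]\}.
$$

If $x_{i'j}\in[a_{kj},b_{kj}]$ and $|x_{ij}-x_{i'j}|>\epsilon$, then $j\in W_{ik}$. Averaging Lemma 2.1 over $i'\in\mathcal C_k$ therefore gives $|W_{ik}|\ge\rho P/2$.

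For the centre $\mathbf u$ of $I$, let

$$
F=\{j:u_j\notin[b_{kj}-\epsilon/2,\ a_{kj}+\epsilon/2]\}.
$$

Every $i\in I\setminus\mathcal C_k$ misses all of $W_{ik}\setminus F$. The probability that more than $|F|$ outsiders do so, for some $k$ and some $F$ with $|F|\le\rho P/4$, is at most $K\sum_{h\ge0}P^hn^{-2(h+1)}\le2/n$. For larger $F$, we use $|I\setminus\mathcal C_k|<P$. In both cases, $|I\setminus\mathcal C_k|\le4|F|/\rho$.

*Many insiders leave.* By Chernoff bounds, the following hold except with probability $1/n$:

- Every mask has at most $2\Lambda d$ entries.
- For all $k,j$, feature $j$ is observed by at least $\rho p_0|\mathcal C_k|/(8\Lambda)$ points of $\mathcal C_k$ with $x_{ij}\le a_{kj}$, and by at least as many with $x_{ij}\ge b_{kj}$.

Each $j\in F$ excludes one of these two sets of points from $I$. Each point is counted at most $2\Lambda d$ times. The sum in (4) is therefore at most

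$$
1-\frac{\rho|F|}{16\Lambda^2P}+\frac{4|F|}{\rho M}.
$$

If $M>64\Lambda^2P/\rho^2$, this is less than one unless $F$ is empty. In that case $I\subseteq\mathcal C_k$, which proves (4). ∎

## Appendix B. Proofs of Lemmas 3.1–3.4 and Theorem 2.3

Constants in the estimates below do not depend on $A$. The constant in the hypotheses of Theorem 2.3 is chosen after $A$. Note that $c/(AK)\le\lambda\le1/(AK)$.

**Proof of Lemma 3.1.** We have $\|f(a)\|=1/(2\Lambda)$ and

$$
\langle f(a),Rf(a')\rangle=\frac{\tau-\epsilon+(\epsilon-|a-a'|)_+-(\tau-|a-a'|)_+}{8\Lambda^2\tau}.
$$

This is nonnegative, vanishes for $|a-a'|\le\epsilon$, and is at least $(1-\kappa)/(16\Lambda^2)$ for $|a-a'|\ge\tau$. Set

$$
r_{ij}=\frac{p_{ij}/p_0}{1-(p_{ij}/p_0)d_0/P}\in[1,2\Lambda],\qquad\phi_i=\frac1{\sqrt P}\sum_jr_{ij}\,\mathbf e_j\otimes f(x_{ij}).
$$

Then $\|\phi_i\|\le1$, and Lemma 2.1 gives (a).

Under $\mathbb Q_i$, let feature $j$ appear in a view of size $b$ a Poisson number of times with mean $r_{ij}b/P$, independently over features and views. Computing the mean and covariance gives (b).

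Call it a *collision* if some feature appears more than once in total. A collision has probability

$$
\zeta\le2\Lambda^2d_0^2/P\le1/K.
$$

Given no collision, the features remain independent, and feature $j$ lies in a given view of size $b$ with probability $p_{ij}b/d$. This is exactly the law obtained by dividing a mask with law $q_i$ into views. By A.4, $\mathbb P_i$ is within a factor $\Lambda$ of this conditional law, which gives (c).

For (d), put $\Delta_{i,B}=\mathbb E_{\mathbb P_i}\bigotimes_{h\in B}(\xi_h-\phi_i)$. For any unit tensor $X$, parts (b) and (c) give

$$
\langle X,\Delta_{i,B}\rangle\le2\Lambda\Big(\mathbb E_{\mathbb Q_i}\Big\langle X,\bigotimes_{h\in B}(\xi_h-\phi_i)\Big\rangle^2\Big)^{1/2}\le2\Lambda\, b^{-|B|/2}.\qquad∎
$$

**Proof of Lemma 3.2.** Put $r=2\ell$ and $T=\mathbb E\hat T$. Then $T$ is the average of (3) over $U$, with $b=m^2$. In particular, $\|T\|\le C$.

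*Concentration.* We use the following inequality [16]. For independent centred $N\times N$ random matrices $X_i$,

$$
\Big(\mathbb E\Big\|\sum X_i\Big\|_{\rm op}^2\Big)^{1/2}\le C\sqrt{v\log2N}+C\log(2N)\big(\mathbb E\max_i\|X_i\|_{\rm op}^2\big)^{1/2},
$$

where $v$ is the larger of $\|\sum\mathbb EX_iX_i^\top\|_{\rm op}$ and $\|\sum\mathbb EX_i^\top X_i\|_{\rm op}$.

Apply it to the centred summands of $\theta|U|\hat T$, with the indicators of group membership included. Under $\mathbb Q_i$, a product of $\ell$ views has second-moment operator at most $2^\ell I$ and expected squared norm at most $(1+P)^\ell$. Lemma 3.1(c) thus gives $v\le C\theta|U|P^\ell$.

A view of size $b$ with $h$ entries has squared norm at most $Ph/b^2$. By Poisson tail bounds and Lemma 3.1(c), $(\mathbb E\max_i\|X_i\|_{\rm op}^2)^{1/2}\le C(P\log n)^\ell$. Also $\log 2N\le C\log n$.

By hypothesis, $\theta M$ is a large multiple of $\lambda^{-2}P^\ell\log^{\ell+1}n$. Markov's inequality gives $\|\hat T-T\|_{\rm op}\le\lambda$ with probability at least $0.99$.

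*The subspace.* On this event, $\|\tilde T-T\|_{\rm op}\le3\lambda$. By Weyl's inequality, each retained singular value is at most twice the corresponding singular value of $T$. Hence $\|\tilde T\|\le2\|T\|$ and $\dim V\le C\lambda^{-2}$. By the choice of $V_0$,

$$
|\langle T,a^{\otimes r}\rangle|\le4\lambda\qquad\text{whenever }a\perp V\text{ and }\|a\|\le1. \tag{5}
$$

*The part outside the subspace.* Let $S=\operatorname{avg}_ia_i^{\otimes r}$, and define $\alpha\ge0$ by

$$
\alpha^{2r}=\|S\|^2=\operatorname{avg}_{i,i'}\langle a_i,a_{i'}\rangle^r.
$$

Project every slot of (3) onto $V^\perp$, and write $\Delta^\perp_{i,B}$ for the projected bias. Since $r$ is even, Jensen's inequality gives

$$
\big\|\operatorname{avg}_i\,a_i^{\otimes B^c}\otimes\Delta^\perp_{i,B}\big\|^2\le Cm^{-2|B|}\operatorname{avg}_{i,i'}|\langle a_i,a_{i'}\rangle|^{r-|B|}\le Cm^{-2|B|}\alpha^{2(r-|B|)}.
$$

The term $B=\emptyset$ equals $S$. Together with (5), this yields

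$$
4\lambda\ge\langle T,S\rangle\ge\alpha^{2r}-C\alpha^r m^{-1}(\alpha+m^{-1})^{r-1}. \tag{6}
$$

So either $\alpha\le C/m$ or $\alpha^{2r}\le8\lambda$. Since $m^{-2r}=\lambda$, both cases give $\alpha^{2r}\le C\lambda$. Finally,

$$
\operatorname{avg}_{i,i'}\langle Ra_i,a_{i'}\rangle^r=\langle R^{\otimes r}S,S\rangle\le\alpha^{2r}.\qquad∎
$$

**Proof of Lemma 3.3.** Assume the conclusion of Lemma 3.2. Let $U$ now be the pool at Step 2. Put $\sigma=m^{-1/2}$, so that $\sigma^s=\lambda$. Define a seminorm on $V$ by

$$
|a|_*=\big(\operatorname{avg}_{i\in U}\langle a,\phi_i\rangle^s\big)^{1/s}.
$$

*The tensor.* By Lemma 3.1,

$$
\mathbb E\|\hat W-\mathbb E\hat W\|^2\le\frac{2\Lambda(1+\dim V)^s}{\theta|U|}.
$$

Since $K^{16\ell}\le P^\ell$, the number $M$ is a large multiple of $K^{16\ell+3}$. Hence $\|\hat W-\mathbb E\hat W\|\le\sigma^s$ except with probability $0.01$.

Let $a\in V$ with $\|a\|\le2$, and insert $a$ in any $h$ slots of (3). Each of these slots contributes either $|\langle a,\phi_i\rangle|$ or a factor of at most $2\sigma$. Averaging and applying Jensen's inequality gives

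$$
\|\hat W(a^{\otimes h},\cdot)\|\le C(|a|_*+\sigma)^h,\qquad\hat W(a^{\otimes s})\ge|a|_*^s-C\sigma(|a|_*+\sigma)^{s-1}. \tag{7}
$$

*One update.* We first analyze the seed under $\mathbb Q_o$. Let $z=\Pi R\phi_o$ and $a=z-g$. Given the earlier updates, $y_h=a+e_h$, where the $e_h$ are independent and centred, with covariance at most $\sigma^2I$.

Expand $D$ multilinearly in the $e_h$. The terms are orthogonal in mean square, so (7) gives

$$
\mathbb E\|D\|^2\le C(|a|_*+\sigma)^{2s-2},\qquad\mathbb E\langle D,a\rangle=\hat W(a^{\otimes s}).
$$

By Cauchy–Schwarz, $(\mathbb E\langle D,a\rangle)^2\le\mathbb E\|D\|^2\,\mathbb E\langle v,a\rangle^2$. If $|a|_*$ exceeds a large multiple of $\sigma$, then $\hat W(a^{\otimes s})\ge|a|_*^s/2$. In all cases, therefore,

$$
\mathbb E\langle v,a\rangle^2\ge c|a|_*^2-C\sigma^2.
$$

Before projection, the new squared distance to $z$ is $\|a\|^2-\langle a,v\rangle^2+\langle e_s,v\rangle^2$. Projection cannot increase it, because $\|z\|\le1$. Since $e_s$ is independent of $v$,

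$$
\mathbb E\|a_{\rm new}\|^2\le\|a\|^2-c|a|_*^2+C\sigma^2.
$$

*All updates.* Sum this inequality over the $m=\sigma^{-2}$ updates and use the convexity of $|\cdot|_*^2$. We obtain $\mathbb E|z-\bar g|_*^2\le C\sigma^2$. Returning to $\mathbb P_o$ costs a factor $2\Lambda$. Thus $|z-\bar g|_*^s\le C\lambda$ except with probability $0.01$.

The seed is uniform on a set containing at least a quarter of the pool of Step 1. By Lemma 3.2, $\operatorname{avg}_i\langle Ra_o,a_i\rangle^{2\ell}\le C\lambda$ over that pool, except with probability $0.01$. Since $\Pi$ commutes with $R$,

$$
\langle R\phi_o-\bar g,\phi_i\rangle=\langle z-\bar g,\phi_i\rangle+\langle Ra_o,a_i\rangle.
$$

By Markov's inequality, each term exceeds $\gamma/8$ in absolute value for at most $C\lambda n\le2CM/A$ points. ∎

We next record a bound for medians. Let $v$ be fixed, with $\|v\|\le2$. For large $A$, Chebyshev's inequality shows that under $\mathbb Q_i$, a small view estimates $\langle v,\phi_i\rangle$ within $\gamma/8$ with probability at least $3/4$. Hoeffding's inequality for $L$ views gives

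$$
\mathbb Q_i\big[\,|\operatorname{median}\langle v,\xi\rangle-\langle v,\phi_i\rangle|>\gamma/8\,\big]\le e^{-L/8}\le n^{-3}. \tag{8}
$$

**Proof of Lemma 3.4.** Condition on Steps 1–3. For $i$ in the pool, let $E_i$ be the event that it meets the selection rule. Put

$$
\pi_i=\mathbb P_i(E_i),\qquad\pi=\sum_i\pi_i,\qquad\bar\phi=\frac1\pi\sum_i\pi_i\phi_i.
$$

Let $\theta Z$ be the number of selected points and $\theta Y$ the sum of their averaging views. Then $\hat\phi=Y/Z$ and $\mathbb EZ=\pi$.

Independence across points gives $\mathbb E\|Y-\mathbb EY\|^2+\operatorname{Var}Z\le CnP/\theta$. So $Y$ and $Z$ are within $M/A$ of their means, except with probability $CA^2K^2P/M$. We work on this event.

Under $\mathbb Q_i$, the averaging view $\xi$ is independent of $E_i$. Both parts of Lemma 3.1(c) then give

$$
\big\|\mathbb E_{\mathbb P_i}[\mathbf 1_{E_i}(\xi-\phi_i)]\big\|\le2\Lambda A^{-1/2}\,\mathbb Q_i(E_i)\le CA^{-1/2}(\pi_i+1/K).
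$$

Hence $\|Y-\pi\bar\phi\|\le CA^{-1/2}(\pi+M)$. If $Z\ge M/8$ and $A$ is large, then $\pi\ge M/9$ and

$$
\|\hat\phi-\bar\phi\|\le CA^{-1/2}\le\gamma^2/120. \tag{9}
$$

In that case $\|\hat\phi\|\le2$, and $\langle\hat\phi,R\hat\phi\rangle$ is within $\gamma^2/40$ of $\langle\bar\phi,R\bar\phi\rangle$.

Let $\mathcal C_k$ carry the largest share of $\pi$, and write this share as $1-q$. By Lemma 3.1(a),

$$
\gamma q\le\langle\bar\phi,R\bar\phi\rangle\le2q.
$$

If Step 4 accepts, then $q\le\gamma/8$. So $\langle R\bar\phi,\phi_i\rangle$ is at most $\gamma/8$ on $\mathcal C_k$ and at least $7\gamma/8$ elsewhere. With (9), this proves (a).

Under the conclusion of Lemma 3.3, inequality (8) and Lemma 3.1(c) show that the seed's cluster carries mass at least $M/4$. All other clusters together carry at most $CM/A$. Thus $Z\ge M/8$ and $q\le C/A$. For large $A$, Step 4 accepts, which proves (b). ∎

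**Proof of Theorem 2.3.** Consider an ideal run in which Step 5 uses $\langle R\hat\phi,\phi_i\rangle$ in place of the median. This run never reads the views of an unused point, and never reads the last $L$ small views of any point.

Each point is drawn into a group with total probability at most $6000K\theta=0.06$. There are at most $2000K\le M/4$ seeds. By a Chernoff bound, every cluster keeps $M/2$ unused points, except with probability $Ke^{-cM}$. The exceptional events of Lemma 3.4 have total probability at most $CA^2K^3P/M\le0.001$.

Until one of these events occurs, every acceptance removes exactly one cluster. Each trial accepts unless Lemma 3.3 fails, and this has conditional probability at most $0.04$. The expected number of trials until completion or an exceptional event is therefore at most $K/0.96$. It exceeds $2000K$ with probability less than $0.001$.

We now compare the ideal and actual runs. Fix a point $i$ and a trial. Replacing $\mathbb P_i$ by $\mathbb Q_i$ makes the last $L$ small views of $i$ independent of the ideal run. By (8) and Lemma 3.1(c), the probability that the trial accepts and this median errs by more than $\gamma/8$ is at most $2\Lambda n^{-3}$. By a union bound and the margin in Lemma 3.4(a), the two runs agree except with additional probability $C/n$.

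The total failure probability is below $0.01$. Every tensor has order at most $8\ell$ in dimension at most $2nP$, which gives the running time.

Finally, let $\Lambda=1$. Use a tensor of order two in Step 1 and leave the other steps unchanged. Now $\mathbb P_i$ is exactly $\mathbb Q_i$ conditioned on no collision. For $B\ne\emptyset$, the tensor $\bigotimes_{h\in B}(\xi_h-\phi_i)$ is centred under $\mathbb Q_i$. Cauchy–Schwarz on the collision event gives

$$
\|\Delta_{i,B}\|\le2\sqrt\zeta\le\lambda.
$$

Inequality (6) becomes $4\lambda\ge\alpha^4-C\lambda$. Thus Lemma 3.2 holds with exponent two, and its concentration step needs only $M\ge CK^3P\log^2n$. The rest of the proof uses that exponent only in Markov's inequality. Its only further requirement on $M$ is $M\ge CK^{16\ell+3}$. ∎

## Appendix C. Proofs of Lemma 2.4 and Theorem 2.5

**Proof of Lemma 2.4.** We use a consequence of Bousquet's inequality [17]. Let $Z=\sup_h\sum_{k\le K'}h(\mathbf v_k)$, where the $\mathbf v_k$ are independent and identically distributed. Suppose that each $h$ is centred, has variance at most one, and satisfies $|h|\le b$. Then, with probability at least $1-e^{-x}$,

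$$
Z\le2\,\mathbb EZ+\sqrt{2K'x}+2bx. \tag{10}
$$

Put $K'=K/2$. Draw $\mathbf v_1,\dots,\mathbf v_{K'}$ uniformly from $\{\pm1\}^P$, and let the other $K'$ vectors be their negatives. Opposite vectors will receive equal weights, so (2) holds automatically when $|B|$ is odd.

Fix a nonempty $\Omega$ with $|\Omega|\le2d$. Let $\Phi(\mathbf v)$ list the products $\prod_{j\in B}v_j$ over $B\subseteq\Omega$ with $1\le|B|\le2\ell$. This vector is centred, has identity covariance, and has at most $N=(2d)^{2\ell}$ coordinates.

For a unit vector $q$, Bonami's inequality [18] gives $\mathbb E\langle q,\Phi\rangle^4\le9^{2\ell}$. By the Paley–Zygmund inequality,

$$
\mathbb E\min(|\langle q,\Phi\rangle|,1)\ge c_0:=9^{-2\ell}/4.
$$

Apply (10) with $x=d$ to two classes indexed by unit vectors $q$.

- The functions $\langle q,\Phi\rangle$ have $b\le\sqrt N$ and $\mathbb EZ\le\sqrt{K'N}$.
- The centred versions of $-\min(|\langle q,\Phi\rangle|,1)$ have $b\le1$. Symmetrization and contraction give $\mathbb EZ\le4\sqrt{K'N}$.

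Since $K'\ge N\ge4d^2$, with probability at least $1-2e^{-d}$ every unit $q$ satisfies

$$
\Big|\sum_{k\le K'}\langle q,\Phi(\mathbf v_k)\rangle\Big|\le12\sqrt{K'N},\qquad\sum_{k\le K'}|\langle q,\Phi(\mathbf v_k)\rangle|\ge c_0K'-12\sqrt{K'N}.
$$

If $K'\ge(24/(\eta c_0))^2N$, the first quantity is at most $\eta$ times the second.

The convex set $\{\sum_kt_k\Phi(\mathbf v_k):|t_k|\le\eta\}$ has support function $\eta\sum_k|\langle q,\Phi(\mathbf v_k)\rangle|$. It therefore contains $-\sum_k\Phi(\mathbf v_k)$. This gives numbers $|t_k|\le\eta$ with

$$
\sum_k(1+t_k)\Phi(\mathbf v_k)=0.
$$

Normalizing the numbers $1+t_k$ to have mean one gives the required weights. For all other masks, set $w_k=1$. The empty mask is trivially balanced.

We have $\Pr[|\Omega|>2d]\le e^{-d/3}$. Averaged over the vectors, the probability of an unbalanced mask is thus at most $3e^{-d/3}$. By Markov's inequality, it is at most $6e^{-d/3}$ for at least half of the choices of vectors. The distance condition fails with probability at most $K^2e^{-P/8}<1/2$. Some choice therefore has both properties. ∎

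**Proof of Theorem 2.5.** Call a family of sets $B_i\subseteq\Omega_i$, not all empty, a *cover* if:

- every feature belongs to an even number of the sets;
- at most $t$ of the sets with $i\ge3$ are nonempty;
- each nonempty set with $i\ge3$ has at least $2\ell+2$ elements.

Call the masks *good* if they are all balanced and admit no cover.

*The masks are usually good.* Their joint law is uniform sampling at rate $p_0$. Consider covers with $h$ nonempty sets among $i\ge3$, and with total size $b=\sum_i|B_i|$. The number $b$ is even, and

$$
b\ge\max\{2,(2\ell+2)h\}\ge h+2.
$$

For balanced masks, also $b\le2d(t+2)\le P$.

The union of the sets has at most $b/2$ elements, so it can be chosen in at most $(2eP/b)^{b/2}$ ways. After choosing the $h$ points, we choose $b$ entries from at most $(h+2)b/2$ possibilities. The expected number of these covers is at most

$$
n^h\Big(\frac{2eP}b\Big)^{b/2}\Big(\frac{e(h+2)}2\Big)^bp_0^b\le n^h\Big(\frac{e^3(t+2)d^2}{2P}\Big)^{b/2}\le n^h\beta^{b/2}.
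$$

Summing over $b$ and $h$, and using Lemma 2.4,

$$
\Pr[\text{not good}]\le6ne^{-d/3}+2\beta+4n\beta^{\ell+1}. \tag{11}
$$

*On good masks, low-degree polynomials carry no signal.* Condition on good masks. The labels $k_i$ are independent, and $\boldsymbol\omega$ is uniform and independent of them. Since all values are $\pm1$, we may take $\hat\Gamma$ to be multilinear. A nonconstant monomial has the form

$$
\prod_i\prod_{j\in B_i}x_{ij}=\prod_j\omega_j^{\,|\{i:\,j\in B_i\}|}\ \prod_i\prod_{j\in B_i}v_{k_ij}.
$$

Its degree is at most $t$, and the sets $B_i$ do not form a cover. There are two possibilities.

- Some feature appears an odd number of times. Averaging over its sign gives zero.
- Some $i\ge3$ has $1\le|B_i|\le2\ell+1$. Averaging over $k_i$ gives zero by (2).

In both cases, the monomial has mean zero even when $k_1$ and $k_2$ are given. The nonconstant part of $\hat\Gamma$ is therefore orthogonal to $\Gamma$ and to constants. Writing $\pi=\mathbb E[\Gamma\mid\text{masks}]$, we obtain

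$$
\mathbb E[(\hat\Gamma-\Gamma)^2\mid\text{masks}]\ge\pi(1-\pi).
$$

For all masks, $\pi\le2/K$ because the weights are at most two. Also $\mathbb E\pi=\sum_k\Pr[k_1=k]^2\ge1/K$. Hence

$$
\mathbb E(\hat\Gamma-\Gamma)^2\ge\Big(1-\frac2K-2\Pr[\text{not good}]\Big)\mathbb E\pi.
$$

Since $\mathbb E\pi=\mathbb E\,\Gamma^2$, inequality (11) completes the proof. ∎
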